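# A Short Proof of Linear-time Computation of the Subpath Kernel for Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The subpath kernel compares two labeled rooted trees by counting the vertical paths they share. Kimura and Kashima (2012) showed that it can be computed in worst-case linear time, by first building an enhanced suffix array for a tree. In this paper, we give a simpler proof of both results, for integer alphabets and trees of any shape. The idea is to strengthen the induction: each node is labeled with a *string*, and the labels come with their own enhanced suffix array. The recursive call then returns exact prefix lengths, and the construction reduces to one concatenation lemma and one ordinary merge. The kernel is obtained by repeatedly cutting the resulting array at a minimum. The proof uses no level-ancestor structure, no case analysis on depths, and no suffix tree.

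## 1. Introduction

### 1.1. Kernels for structured data

A kernel lets a learning algorithm handle sequences, trees, or graphs through inner products of feature vectors that are never written down. In a convolution kernel (Haussler, 1999), the features count substructures. There can be far more substructures than input symbols, so a fast algorithm must count the common ones without listing them.

### 1.2. Tree kernels

Early tree kernels relied on an order among siblings (Collins & Duffy, 2001; Kashima & Koyanagi, 2002). For unordered trees, Vishwanathan and Smola (2003) counted complete subtrees, and Kimura et al. (2011) counted vertical paths, called subpaths.

Kimura and Kashima (2012) proved that the subpath kernel is computable in linear time. Their proof builds an enhanced suffix array (ESA) for a tree with the skew recursion (Kärkkäinen & Sanders, 2003; Ferragina et al., 2005), which replaces triples of letters by new letters. This renaming forgets how far two different triples agree. A prefix length $m$ returned by the recursion must therefore be repaired by jumping $3m$ levels up the tree and comparing letters there, which requires a constant-time level-ancestor structure. The kernel is then accumulated by simulating a traversal of a suffix tree.

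### 1.3. Proposed methods

We keep the skew recursion but never rename. A triple of labels remains a string, represented by an *index* that compares two labels and reports the length of their common prefix. The smaller tree then spells the same strings as the larger one, so there is nothing to repair.

The input and the output of the recursion are now objects of the same kind. As a result, a single lemma on concatenation does the work both before and after the recursive call. It yields indexes for three sets of nodes such that any two nodes lie in a common set, and this makes the final merge immediate.

### 1.4. Contributions

We give short, self-contained proofs of Theorems 1 and 2 of Kimura and Kashima (2012):

1. The ESA of a tree can be constructed in linear time (Section 3).
2. The subpath kernel can be computed in linear time (Section 4).

The only tools are radix sort and range minimum queries, both of which the original proof also uses. We do not revisit their separate result on prediction, and we make no claim about practical speed.

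## 2. Subpath Kernel for Unordered Trees

Throughout, the input has $n$ nodes, whose labels are positive integers bounded by a polynomial in $n$. We use a RAM with $\Theta(\log n)$-bit words and charge unit cost for arithmetic on kernel values. These conventions also underlie the radix sorts and the weight table of the original proof. All our algorithms are deterministic, and all bounds are worst-case.

For a nonempty string $s$, let $\mathrm{num}(T,s)$ be the number of downward paths in $T$ whose labels spell $s$. For $0<\lambda\le 1$, the subpath kernel is

$$K(T_1,T_2)=\sum_{s}\lambda^{|s|}\,\mathrm{num}(T_1,s)\,\mathrm{num}(T_2,s). \tag{1}$$

The *suffix* $S_v$ of a node $v$ is the string of labels from $v$ up to its root. Write $\mathrm{lcp}(x,y)$ for the length of the longest common prefix of $x$ and $y$. Put $W[\ell]=\lambda+\dots+\lambda^{\ell}$, with $W[0]=0$.

Eq. (1) is a sum over pairs of equally labeled paths. Group these pairs by their lowest nodes $u\in T_1$ and $v\in T_2$. The group of $(u,v)$ has exactly one pair of each length $1,\dots,\mathrm{lcp}(S_u,S_v)$. Hence

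$$K(T_1,T_2)=\sum_{u\in T_1}\sum_{v\in T_2}W[\mathrm{lcp}(S_u,S_v)]. \tag{2}$$

## 3. Data Structure for Unordered Trees

We first define indexes and show how to concatenate them. We then use this operation to construct the ESA of a tree.

### 3.1. Enhanced suffix arrays and indexes

The ESA of a list of strings $x_1,\dots,x_m$ consists of two arrays. The permutation $\mathrm{SA}$ sorts the list lexicographically, with ties broken arbitrarily. The array $\mathrm{LCP}$ holds $\mathrm{LCP}[i]=\mathrm{lcp}(x_{\mathrm{SA}[i]},x_{\mathrm{SA}[i+1]})$ for $1\le i<m$. The ESA of a tree or forest is that of its suffixes.

The strings beginning with any given prefix are consecutive in sorted order. Therefore

$$\mathrm{lcp}(x_{\mathrm{SA}[i]},x_{\mathrm{SA}[j]})=\min_{i\le k<j}\mathrm{LCP}[k]\qquad(i<j). \tag{3}$$

Such minima are supplied by a standard fact about arrays (Gabow et al., 1984; Bender & Farach-Colton, 2000). For completeness, the Appendix recalls a proof.

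**Lemma 1 (range minima).** *An array of $m$ numbers can be preprocessed in $O(m)$ time so that a position of the minimum of any subarray can be found in $O(1)$ time.*

A *family* is a list of strings of one common length $q\in\{1,2,\dots,\infty\}$, with repetitions allowed. Its members are referred to by number, and their letters are not stored. An *index* of the family consists of:

- the length $q$, the ESA, and the inverse of $\mathrm{SA}$;
- the structure of Lemma 1 on $\mathrm{LCP}$;
- the *rank* of each member, that is, the number of members strictly smaller than it.

An index compares two members in $O(1)$ time by their ranks, and returns their lcp in $O(1)$ time by Eq. (3). The lcp of a member with itself is $q$. Queries read only the index's own arrays, so their cost does not depend on how it was built. Conversely:

> $(\ast)$ Given a family of $m$ strings in sorted order and a constant-time way to compute lcp, we can index it in $O(m)$ time.

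Indeed, $m-1$ queries fill $\mathrm{LCP}$. One scan then gives the ranks, since two neighbors are equal exactly when their entry is $q$.

**Lemma 2 (concatenation).** *Let $X$ and $Y$ be indexed families of at most $m$ strings each, where the strings of $X$ have finite length $q$. Given at most $m$ pairs $(x,y)\in X\times Y$, we can index the family of their concatenations $xy$ in $O(m)$ time.*

**Proof.** All first factors have the same length, so radix sorting the pairs $(\mathrm{rank}\,x,\mathrm{rank}\,y)$ sorts the concatenations. Moreover, $\mathrm{lcp}(xy,x'y')$ is $\mathrm{lcp}(x,x')$ if $x\ne x'$, and $q+\mathrm{lcp}(y,y')$ otherwise. Apply $(\ast)$. ∎

### 3.2. Linear-time construction of an ESA for a tree

**Theorem 1.** *The ESA of a tree or forest with $n$ nodes can be constructed in $O(n)$ time.*

We solve a more general problem. Let $T$ be a tree with root $r$, with $n$ other nodes, and with parent map $p$, where $p(r)=r$. Let each node $v$ carry a string $B(v)$, all of the same finite length. Define the infinite strings

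$$B^*(v)=B(v)\,B(p(v))\,B(p^2(v))\cdots .$$

Algorithm 1 turns an index of $B$ into an index of $B^*$.

Split the non-root nodes by depth modulo 3 into classes $V_0,V_1,V_2$. Shift the numbering cyclically so that $V_0$ is a largest class, and put $U_i=T\setminus V_i$. With subscripts taken modulo 3, we have two facts.

- **(a)** $p$ maps $U_{i+1}$ into $U_i$, because $p(v)\in V_i$ implies $v\in V_{i+1}$.
- **(b)** Any two nodes lie in a common $U_i$, because each node is missing from at most one of the three sets.

> **Algorithm 1.** Indexing the upward strings of a tree
>
> **Input:** a tree $T$ and an index of $B$
> **Output:** an index of $B^*$
>
> If $n=0$, return the index of the single string $B^*(r)$. Otherwise:
>
> 1. Index $C(v)=B(v)\,B(p(v))\,B(p^2(v))$ for $v\in U_0$.
> 2. Recurse on the tree with nodes $U_0$, parent map $p^3$, and labels $C$. This indexes $B^*$ on $U_0$.
> 3. Using $B^*(v)=B(v)\,B^*(p(v))$, index $B^*$ on $U_1$, and then on $U_2$.
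> 4. Merge the sorted lists of $U_0$ and $V_0$, and index the result.

**Proof of Theorem 1.** We first show by induction on $n$ that Algorithm 1 is correct and takes $O(n+1)$ time. The case $n=0$ is clear, so let $n\ge1$.

*Step 1* is two applications of Lemma 2.

*Step 2.* By (a), $p^3$ maps $U_0$ into itself. It fixes $r$ and moves every other node closer to $r$. It is thus the parent map of a tree on $U_0$ with at most $2n/3$ non-root nodes, which we renumber consecutively. In that tree,

$$C^*(v)=C(v)\,C(p^3(v))\,C(p^6(v))\cdots=B^*(v).$$

So the recursive call returns an index of $B^*$ on $U_0$.

*Step 3* is two more applications of Lemma 2, since $p(U_1)\subseteq U_0$ and $p(U_2)\subseteq U_1$ by (a).

*Step 4.* By (b), for any nodes $u$ and $v$, one of the three indexes gives the order and the lcp of $B^*(u)$ and $B^*(v)$ in $O(1)$ time. The set $U_0$ is already sorted, and so is $V_0$, as a subset of $U_1$. An ordinary merge therefore sorts $T=U_0\cup V_0$, and $(\ast)$ gives the index.

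The running time satisfies $t(n)\le t(\lfloor 2n/3\rfloor)+O(n)$, so it is linear.

Now take the forest of the theorem. Add a common root $r$ with label $0$, and let $B(v)$ be the label of $v$. Index these one-letter strings by radix sort and $(\ast)$, and run Algorithm 1. For $v\ne r$ we have $B^*(v)=S_v000\cdots$. This padding preserves lexicographic order, and

$$\mathrm{lcp}(S_u,S_v)=\min\{\mathrm{lcp}(B^*(u),B^*(v)),\ |S_u|\}.$$

Dropping $r$ from the sorted list and applying this formula to neighbors gives the ESA.

Finally, every stored number fits in $O(1)$ words. The label length $q$ starts at 1 and triples $O(\log n)$ times, so it is polynomial in $n$. Every finite lcp is $O(qn)$, since all strings $B^*(v)$ read $B(r)B(r)\cdots$ after $n$ labels. The value $\infty$ is stored as a special symbol. ∎

## 4. Linear-time Computation of the Subpath Kernel

Take the ESA of the forest formed by $T_1$ and $T_2$, and let $n=|T_1|+|T_2|$. Let $c_a(i,j)$ be the number of nodes of $T_a$ among $\mathrm{SA}[i],\dots,\mathrm{SA}[j]$. Algorithm 2 evaluates Eq. (2) directly on these arrays.

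> **Algorithm 2.** Computing the subpath kernel
>
> **Input:** trees $T_1,T_2$ and the weight $\lambda$
> **Output:** $K(T_1,T_2)$
>
> 1. Construct the ESA of the forest, and apply Lemma 1 to $\mathrm{LCP}$.
> 2. Tabulate $W[0..n]$ and the prefix counts $c_1(1,j)$ and $c_2(1,j)$.
> 3. Return $F(1,n)$. Here $F(i,i)=0$. For $i<j$, let $k$ be a position of the minimum of $\mathrm{LCP}[i..j-1]$, and set
>
> $$F(i,j)=F(i,k)+F(k+1,j)+W[\mathrm{LCP}[k]]\,\bigl(c_1(i,k)\,c_2(k+1,j)+c_2(i,k)\,c_1(k+1,j)\bigr).$$

**Theorem 2.** *Algorithm 2 computes $K(T_1,T_2)$ in $O(|T_1|+|T_2|)$ time.*

**Proof.** We claim that $F(i,j)$ is the part of the sum (2) in which both $u$ and $v$ lie among $\mathrm{SA}[i],\dots,\mathrm{SA}[j]$. For $i=j$ there is no such pair. For $i<j$, cut the range between positions $k$ and $k+1$. By induction, the two recursive terms account for the pairs that the cut does not separate. By Eq. (3), every separated pair has lcp exactly $\mathrm{LCP}[k]$, and the factor in parentheses counts these pairs. This proves the claim, so $F(1,n)=K(T_1,T_2)$.

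Step 1 takes $O(n)$ time by Theorem 1 and Lemma 1. Step 2 takes $O(n)$ time using $W[\ell+1]=\lambda(1+W[\ell])$. Step 3 makes $n-1$ cuts, each at the cost of one range minimum query and $O(1)$ arithmetic operations. ∎

For example, let $T_1$ be a root A with one child B, and let $T_2$ be a root A with two children B. The sorted suffixes are A, A, BA, BA, BA, and $\mathrm{LCP}=(1,0,2,2)$. The first cut contributes $0$, the left part $W[1]$, and the right part $2W[2]$. The total is $3\lambda+2\lambda^2$, as Eq. (1) requires.

## 5. Comparison with the Original Proof

Table 1 lists the parts of the original argument that are removed or replaced.

*Table 1.* The two proofs compared.

| Task | Kimura & Kashima (2012) | This paper |
|---|---|---|
| Use lcp values from the recursion | Rescale, jump to ancestors, compare leftover letters | They are already exact |
| Reach distant ancestors | Level-ancestor structure (Bender & Farach-Colton, 2004) | Not needed |
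| Merge the sorted lists | Cited from Ferragina et al. (2005) | Fact (b) |
| Fill the merged LCP array | Two cases, according to depths modulo 3 | Fact (b) |
| Evaluate the kernel | Sum over a suffix tree, simulated with a stack (Kasai et al., 2001) | One recurrence on the array |

The skew recursion and range minima remain. They are the usual tools for two tasks that Theorem 1 contains. On a path, the theorem sorts the suffixes of a string over an integer alphabet. It also answers any $n$ lcp queries in linear total time: for each query $(u,v)$, attach a leaf to $u$ and a leaf to $v$ with the same fresh label. The two leaves become neighbors in $\mathrm{SA}$, with entry $1+\mathrm{lcp}(S_u,S_v)$.

## 6. Related Work

Both theorems, and the plan of computing the kernel from an ESA, are due to Kimura and Kashima (2012). Shin and Ishikawa (2018) revisited the kernel computation. As their abstract describes, they correct the bottom-up algorithm on the basis of a theory of irreducible trees, and add a top-down algorithm for parallel computation. Section 4 needs no such theory. Suffix trees of trees were constructed by Kosaraju (1989), Breslauer (1998), and Shibuya (2003).

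Several of our ingredients are borrowed. The recursion modulo 3 is that of Kärkkäinen and Sanders (2003). Its use on trees, with a largest depth class left out, is that of Ferragina et al. (2005). Lemma 2 is the step of prefix doubling (Karp et al., 1972; Manber & Myers, 1993). Bille et al. (2015, Lemma 2) apply that step to tree paths, with lcp arrays and range minima, in an $O(n\log n)$ construction. For strings, implementations of the skew algorithm have kept lcp values of the sorted triples in order to correct the rescaled output of the recursion (Bingmann et al., 2016). Eq. (2) regroups the correspondence between subpaths and prefixes of suffixes found by Kimura et al. (2011). Cutting an array at its minima is the Cartesian tree decomposition of Vuillemin (1980).

What we add is the form of the induction: indexed strings are passed *into* the recursion, and three overlapping indexes are merged after it. We are not aware of an earlier proof organized in this way.

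## 7. Conclusion

We gave a short proof that the ESA of a tree and the subpath kernel of two trees can be computed in worst-case linear time. Once the labels are allowed to be indexed strings, the ESA construction consists of four concatenations, one recursive call, and one merge. The kernel then follows from a single recurrence on the LCP array.

## Appendix: Proof of Lemma 1

This known argument combines the bit masks of Alstrup et al. (2004) with the doubling table of Bender and Farach-Colton (2000). Let the array be $L[1..m]$ with $m\ge2$, and put $b=\lfloor\log_2m\rfloor$. Tabulate the highest and lowest set bit of every nonzero $b$-bit word in $O(m)$ time.

*Ranges of length at most $b$.* Call a position $i\le j$ *visible from $j$* if $L[i]<L[k]$ for all $k$ with $i<k\le j$. The values at visible positions increase from left to right. The first visible position in $[i,j]$ holds a minimum of $L[i..j]$. Let $M_j$ be the $b$-bit word whose bit $t$ is set exactly when $j-t$ is visible from $j$. The answer for $[i,j]$ is then $j-t$, where $t$ is the highest set bit of $M_j\bmod 2^{j-i+1}$.

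To compute $M_j$, start from $2M_{j-1}\bmod 2^b$, where $M_0=0$. While the word is nonzero and its lowest set bit $t$ satisfies $L[j-t]\ge L[j]$, clear that bit. Then set bit $0$. Each $j$ adds one bit, so there are at most $m$ clearings in total.

*Longer ranges.* Cut $L$ into blocks of length $b$. By doubling, store a position of the minimum for every run of $2^h$ consecutive full blocks, for all $h$. This takes $O((m/b)\log m)=O(m)$ time. A long range is the union of its first $b$ entries, its last $b$ entries, and at most two stored runs covering the full blocks inside it. Compare these at most four candidates. ∎
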